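# The Momentum Trust-Region Algorithm with Shifted BFGS Updates Can Be Exponentially Slow on Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case complexity of the momentum trust-region algorithm of Saavedra and Dalmau, with their undamped shifted BFGS update, on smooth strictly convex functions. Without momentum, $O(\epsilon^{-2})$ accepted steps bring the gradient norm below $\epsilon$. With the implemented momentum rule, which backtracks from one, the worst case is $\Theta(\epsilon^{-4})$. Over all momentum parameters that the algorithm admits, it is $\exp(\Theta(\epsilon^{-2}))$. These statements hold for the identity as initial matrix, an Armijo constant at most $1/4$, a sufficiently large fixed Lipschitz constant, a bounded initial gap, and a radius bounded below but not above. With a radius cap, the lower bounds persist in a scale-free form, and the exponential one then holds in dimension seven.

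## 1 Introduction

We study how many steps a trust-region method needs on the problem
$$\min_{x\in\mathbb R^n} f(x)$$
to reach a point with $\|\nabla f(x)\|\le\epsilon$. If the gradient is Lipschitz continuous and the model Hessians $B_k$ are uniformly bounded, the answer is $O(\epsilon^{-2})$. For quasi-Newton matrices, one usually has only an estimate of the form $\|B_k\|=O(k)$.

Powell [11] expected linear growth to permit exponentially many iterations. Following work of Leconte and Orban [6], Diouane, Habiboullah and Orban [5] proved a bound $\exp(O(\epsilon^{-2}))$ and showed that it is sharp. Related examples appear in [12]. These examples prescribe the matrices by a formula, so they do not show that a BFGS update can produce such behavior.

There is a good reason to doubt that it can on convex functions. The update is self-correcting: when an overestimate of the curvature shortens a step, the next update removes that overestimate [10, 1]. For line-search BFGS on smooth convex functions, Ding, Jin, Yang and Zhou [4] recently proved a bound on the smallest gradient norm and gave a matching quadratic example.

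Saavedra and Dalmau [13] combine trust regions with Nesterov-type momentum and an Armijo safeguard. Their BFGS solver computes the step at a shifted point, but takes the secant pair along the *total* displacement, momentum included. Their convergence theorem assumes bounded matrices, and they ask for complexity bounds analogous to the classical ones. We show that the classical bound fails for this solver, even on strongly convex functions. The momentum can dominate the secant direction and switch off the self-correction.

Our contributions, under the assumptions of Theorems 1–3, are:

- a strongly convex example on which the implemented solver needs $\Omega(\epsilon^{-4})$ steps, although its unit momentum step is always accepted;
- a strongly convex example on which the algorithm needs $\exp(\Omega(\epsilon^{-2}))$ steps when it takes the longest momentum step that passes the Armijo test; and
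- matching upper bounds on strictly convex functions, together with the bound $O(\epsilon^{-2})$ without momentum.

Thus the exponential bound of [5] is attained by matrices that BFGS updates generate from the identity on a convex function.

We first prescribe a trajectory and then interpolate a function through it. This approach is familiar from the slow examples of [2] and the BFGS examples of [3, 8, 7]. We use the interpolation theorem of [14], and our upper bounds adapt the trace argument of [10, 1].

Section 2 states the algorithm, Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes.

## 2 The Algorithm

The index $k$ counts accepted steps. Set $v_0=0$ and $\beta_0=0$, and write
$$v_k=x_k-x_{k-1},\qquad z_k=x_k+\beta_kv_k,\qquad g_k=\nabla f(x_k),\qquad h_k=\nabla f(z_k).$$
The momentum parameter satisfies the Armijo condition
$$f(z_k)\le f(x_k)+w\beta_kg_k^\top v_k,\qquad 0<w<1. \tag{1}$$
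For the current radius $\Delta$, the trial step is the exact solution or the dogleg solution [9] of
$$\min_{\|s\|\le\Delta}\ h_k^\top s+\tfrac12s^\top B_ks .$$

Let $\rho$ be the ratio of $f(z_k)-f(z_k+s)$ to the model decrease. Fix $0<r_0\le r_1<\frac12\le r_2<1$ and $\eta>1$. The radius is divided by $\eta$ if $\rho<r_1$, multiplied by $\eta$ if $\rho>r_2$, and kept otherwise. If $\rho\le r_0$, a new trial is made with the same model. If $\rho>r_0$, we set $s_k=s$ and $x_{k+1}=z_k+s_k$.

The shifted BFGS update [13, equations (52)–(53)] is
$$B_{k+1}=B_k-\frac{B_kv_{k+1}v_{k+1}^\top B_k}{v_{k+1}^\top B_kv_{k+1}}+\frac{y_{k+1}y_{k+1}^\top}{c_{k+1}},\qquad y_k=g_k-g_{k-1},\quad c_k=y_k^\top v_k. \tag{2}$$
Strict convexity gives $c_k>0$, so the update preserves positive definiteness.

Algorithm 1 of [13] admits every $\beta_{k+1}\in(0,\Delta_k/\|v_k\|)$ satisfying (1), where $\Delta_k$ is the radius used for $s_k$. The *implemented rule* reverses the momentum if it points uphill and then backtracks from one, so that $|\beta_k|\le1$. The choice $\beta_k=0$ gives the classical BFGS trust-region method. The pseudocode in [13] updates the radius as above, while the experiments there also impose lower and upper bounds on it.

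The secant equation $B_kv_k=y_k$ gives
$$B_kv_{k+1}=\beta_ky_k+B_ks_k. \tag{3}$$
For a full step without momentum, the negative term in (2) has trace $\|h_k\|^2/s_k^\top B_ks_k$. This is large precisely when the step is poor. With momentum, the denominator can instead be as large as about $\beta_k^2c_k$, however poor the step is. Our examples exploit this difference.

## 3 Convergence analysis

The upper bounds use the following assumptions.

**Assumption 1:** The function $f$ is strictly convex, has an $L$-Lipschitz gradient, and satisfies $f^*=\inf f>-\infty$.

**Assumption 2:** The initial matrix satisfies $0\prec B_0\preceq LI$.

**Assumption 3:** The first trial with each new model has radius at least $\Delta_->0$, and $\epsilon\le L\Delta_-$.

Define the scale-free quantity
$$K=\frac{L(f(x_0)-f^*)}{\epsilon^2}.$$

**Theorem 1.** *Under Assumptions 1–3, suppose that the algorithm makes $S\ge1$ accepted steps, with $\|g_k\|>\epsilon$ for $0\le k<S$. There is a constant $C$, depending only on $w,r_0,\eta$, such that:*

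*(a) $S\le e^{CK}$ for any real parameters $\beta_k$ satisfying (1);*

*(b) $S\le C(1+\beta_{\max}^2)K^2$ if in addition $|\beta_k|\le\beta_{\max}$ for all $k$;*

*(c) $S\le CK$ if $\beta_k=0$ for all $k$.*

*Proof.* Dividing $f$, $B_k$ and $\epsilon$ by $L$, we may assume $L=1$. We use the standard inequality
$$\|\nabla f(x)-\nabla f(x')\|^2\le2\big(f(x)-f(x')-\nabla f(x')^\top(x-x')\big). \tag{4}$$
It gives $\|y_k\|^2\le c_k$, and hence $\|B_k\|\le k+1$. Also $K\ge\frac12$, since $f(x_0)-f^*\ge\frac12\|g_0\|^2$. The constant $C$ may change from line to line.

*Decrease in one step.* Let $\delta_k=f(x_k)-f(x_{k+1})$ and $P_k=s_k^\top B_ks_k$, and let $\pi_k$ be the model decrease. Both subproblem solvers satisfy
$$P_k\le-h_k^\top s_k\le2\pi_k,\qquad\text{and either}\quad \|B_ks_k\|\ge\tfrac12\|h_k\|\quad\text{or}\quad\pi_k\ge\tfrac12\Delta_k\|h_k\|. \tag{5}$$
For the exact solution, this follows from $(B_k+\mu I)s_k=-h_k$, with $\mu\ge0$ and $\mu(\Delta_k-\|s_k\|)=0$.

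For the dogleg, the convex function $s^\top B_ks+h_k^\top s$ vanishes at the three vertices of the path, which gives the first two inequalities. On the first leg, $-h_k^\top s_k=\Delta_k\|h_k\|$. On the second leg, including its endpoints, $h_k^\top B_ks_k=-\|h_k\|^2$. This proves (5). For both solvers, the model decrease is nondecreasing in the radius.

Convexity and (1) imply $\beta_kg_k^\top v_k\le0$, so
$$\delta_k\ge w|\beta_kg_k^\top v_k|+r_0\pi_k.$$
By (4) and (5), $\|h_k-g_k\|^2\le2\delta_k/w$ and $\|g_{k+1}-h_k\|^2\le4\delta_k/r_0$. Therefore
$$P_k+\|y_{k+1}\|^2\le C\delta_k. \tag{6}$$

We claim that, for every $k<S$,
$$\delta_k\ge\epsilon^2/C\qquad\text{or}\qquad\|B_ks_k\|\ge\epsilon/4. \tag{7}$$
If $\|h_k\|<\epsilon/2$, the bound on $\|h_k-g_k\|$ gives the first alternative. Otherwise, by (5), we may assume $\pi_k\ge\Delta_k\epsilon/4$. If $s_k$ was the first trial, then $\Delta_k\ge\epsilon$ and we are done.

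If it was not, the preceding trial had length at most $\eta\Delta_k$ and model decrease $\pi\ge\pi_k$. Its actual decrease was at least $\pi-\frac12\eta^2\Delta_k^2$, so its rejection forces $\pi<\eta^2\Delta_k^2$. Thus $\Delta_k>\epsilon/(4\eta^2)$, which proves (7).

Since $P_k\ge\|B_ks_k\|^2/\|B_k\|$, we obtain from (6) and (7)
$$\delta_k\ge\frac{\epsilon^2}{C\max\{1,\|B_k\|\}}. \tag{8}$$
Summing with $\|B_k\|\le k+1$ proves (a).

*Growth of the matrices.* For symmetric $B$, put
$$\Phi(B)=\sum_i\max\{\lambda_i(B)-1,0\}=\max_{0\preceq\Pi\preceq I}\operatorname{tr}\big(\Pi(B-I)\big).$$
This function is monotone in the semidefinite order. Write $R_k=B_k-y_ky_k^\top/c_k$ for $k\ge1$. Then $\Phi(R_1)=0$ and
$$\Phi(R_{k+1})\le\Phi(B_k)\le\Phi(R_k)+\|y_k\|^2/c_k\le\Phi(R_k)+1. \tag{9}$$
Call an index $1\le k<S$ *light* if
$$\|B_ks_k\|\ge\epsilon/4\qquad\text{and}\qquad P_k+\beta_k^2\|y_k\|^2\le\epsilon^2/512 .$$
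By (6) and (7), at most $C(1+\beta_{\max}^2)K$ indices are not light.

Let $k$ be light, and set
$$u=B_kv_{k+1},\qquad \omega=v_{k+1}^\top u\le2(P_k+\beta_k^2c_k),\qquad B'=B_k-\frac{uu^\top}{2\omega}.$$
Then $B'\succeq R_{k+1}$ and $B'\succeq B_k/2$. Let $\Pi$ be the orthogonal projector onto the eigenspaces of $B'$ with eigenvalues greater than one. We have
$$\|(I-\Pi)B_ks_k\|^2\le(B_ks_k)^\top(B')^{-1}B_ks_k\le2P_k.$$
Thus (3) gives $\|\Pi u\|\ge\epsilon/4-\sqrt{2P_k}-|\beta_k|\,\|y_k\|\ge\epsilon/8$. Using $\Pi$ in the formula for $\Phi(B_k)$, we find
$$\Phi(B_k)-\Phi(R_{k+1})\ge\frac{\|\Pi u\|^2}{2\omega}\ge\frac{\epsilon^2}{256(P_k+\beta_k^2c_k)}\ge2\,\frac{P_k+\beta_k^2\|y_k\|^2}{P_k+\beta_k^2c_k}. \tag{10}$$

The last expression is at least $\|y_k\|^2/c_k$. By (9), $\Phi(R_k)$ therefore does not increase at light indices. Hence
$$\|B_k\|\le2+\Phi(R_k)\le C(1+\beta_{\max}^2)K,$$
and summing (8) proves (b).

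If $\beta_k=0$, the last expression in (10) equals two. Then $\Phi(R_k)$ falls by at least one at each light index and rises by at most one at the others. Since it starts at zero and stays nonnegative, there are no more light indices than other indices. This proves (c). □

## 4 Worst-case examples

Throughout this section, $0<w\le\frac14$, the initial matrix is $I$, and $L=400/w$. The experiments in [13] use $w=10^{-4}$. Constants may depend on the fixed parameters of the algorithm.

**Theorem 2.** *Let $\Delta_0>0$, and impose no upper bound on the radius. There is $c_*>0$ such that, for every sufficiently small $\epsilon$, each of the following occurs for some strongly convex $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient, $n\le\epsilon^{-2}$ and $f(x_0)-f^*\le1$.*

*(a) With the implemented rule, $\|g_k\|>\epsilon$ for at least $c_*\epsilon^{-4}$ steps. At each of these with $k\ge1$, the value $\beta_k=1$ is accepted at once.*

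*(b) With $\beta_k$ the largest number satisfying (1), $\|g_k\|>\epsilon$ for at least $\exp(c_*\epsilon^{-2})$ steps.*

*During these steps, $\|h_k\|>\epsilon$, every trial step is the full step $-B_k^{-1}h_k$, and $\rho>r_2$. Moreover, $g_k^\top v_k<0$ for $k\ge1$, and $\beta_{k+1}\max\{\|v_k\|,\|v_{k+1}\|\}<\Delta_k$.*

**Theorem 3.** *Let the radius be confined to any interval $[\Delta_-,\Delta_+]$ with $\Delta_->0$. There is $c_*>0$ such that, for every sufficiently large $K_0$ and every $\epsilon$ sufficiently small in terms of $K_0$, the following holds. There are strongly convex functions with $L$-Lipschitz gradient and $K\le K_0$ on which the two rules of Theorem 2 need at least $c_*K_0^2$ and $\exp(c_*K_0)$ steps, respectively. The second function can be taken on $\mathbb R^7$.*

Both theorems come from one construction in two stages. The first stage makes the matrix almost singular in several directions and builds up curvature in another direction $e_0$. The second takes $N$ steps along which the gradients stay near $e_0$ and the function barely decreases. We describe the second stage for a singular matrix, and remove the singularity at the end.

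**Parameters.** Let $N$ be a sufficiently large integer. Choose an integer $J\ge2$, a number $Q>1$, and an even integer $q$ with $q=0$ or $q\ge8$. Put
$$\ell=J+3,\qquad m=\ell+q,\qquad M=2q+1,\qquad T=N^6,$$
and assume
$$Q^J\ge N^6,\qquad m\le N/2. \tag{11}$$
We work in $\mathbb R^{m+2}$, with orthonormal basis $e_0,\dots,e_{m+1}$. First-stage quantities carry a bar. In the second stage the index restarts, with $x_0=\bar x_m$ and $g_0=\bar g_m$.

**The first stage.** This stage is modeled on the conjugate-gradient trajectory of a chain quadratic, as is the example in [4]. Start from $\bar x_0=0$ and $\bar g_0=-e_1$. For $1\le k\le m$, use momentum parameter one and set
$$\bar v_k=e_1+\dots+e_k,\qquad \bar y_k=\bar c_k(e_k-e_{k+1})+\chi_ke_0,\qquad\bar g_k=\bar g_{k-1}+\bar y_k.$$
For $k\le\ell$, take $\chi_k=0$ and $\bar c_k=\tau$, where $\tau>0$ is small. For $k>\ell$, take $\bar c_k=\frac12$ and let $\chi_k$ alternate between $+1$ and $-1$, starting with $+1$.

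We have $\bar y_k^\top\bar v_j=\bar c_k$ for $j=k$, and zero otherwise. Induction in (2) gives
$$\bar B_k=e_0e_0^\top+\sum_{j\le k}\frac{\bar y_j\bar y_j^\top}{\bar c_j}+\sum_{j=k+1}^{m+1}e_je_j^\top. \tag{12}$$
At $\bar z_k=\bar x_k+\bar v_k$, prescribe the gradient $\bar h_k=\bar y_k-e_{k+1}$. Then $\bar g_0=-\bar v_1$, and $\bar h_k=-\bar B_k(\bar v_{k+1}-\bar v_k)$ for $1\le k<m$. These are the equations for full steps. Furthermore,
$$\bar g_k^\top\bar v_j=\begin{cases}-1+\bar c_j,&j\le k,\\-1,&j>k,\end{cases}\qquad
\bar h_k^\top\bar v_j=\begin{cases}0,&j<k,\\ \bar c_k,&j=k,\\-1,&j>k.\end{cases} \tag{13}$$

Until the proof of Lemma 3, we take the limit $\tau=0$. The terms with $j\le\ell$ then vanish from the first sum in (12).

**Two schedules.** In schedule A, all indices $1\le k\le N+2$ are *plain*. In schedule B, odd indices are plain and even indices are *pumping*. Starting from $P_0=1/M$, define

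| Index | $P_k$ | $\beta_k$ | $c_k$ |
|---|---|---|---|
| plain | $P_{k-1}$ | $1$ | $N^2$ |
| pumping | $P_{k-1}/(1+P_{k-1})$ | $P_{k-1}^{-1/2}$ | $3P_{k-1}$ |

The number $P_k$ will be twice the model decrease. Put
$$\sigma_k=\frac{P_k}{\beta_k^2c_k},\qquad\theta_k=\beta_k\sigma_k,\qquad p_k=(1-\sigma_k)\beta_kc_k,\qquad\xi_k=\sqrt{\frac{(1-\sigma_k)P_k}{P_{k-1}}},$$
and $\Xi_k=\xi_1\cdots\xi_k$. These numbers satisfy
$$\beta_k\theta_kc_k=P_k,\qquad\theta_kp_k=\xi_k^2P_{k-1},\qquad p_k-\beta_kc_k=-\theta_kc_k. \tag{14}$$

At a plain index, $\sigma_k=\theta_k\le N^{-2}$ and $\xi_k\ge1-N^{-2}$. At a pumping index, $\sigma_k=P_k/3$ and $\xi_k\ge1-P_k=P_k/P_{k-1}$. Consequently, $P_k$ is nonincreasing and
$$\begin{gathered}\frac1{2N}\le P_k\le1,\qquad1\le\beta_k\le N,\qquad3P_{k-1}\le c_k\le N^2,\qquad0<p_k\le N^2,\\
\sigma_k,\theta_k\le\frac13,\qquad0<\xi_k\le1,\qquad\frac1{4N}\le\Xi_k\le\sqrt{P_k/P_0}.\end{gathered} \tag{15}$$

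Next we choose the $e_0$-components of the gradients. Let $\gamma_0=0$. Let $\gamma_k=1$ at plain indices and $\gamma_k=1+(1-\xi_k)/\theta_k$ at pumping indices. In the latter case $\gamma_k-1\le3\sqrt{P_{k-1}}$, so
$$1\le\gamma_k\le1+\min\{3,\,5\sqrt{P_k}\}\qquad(k\ge1). \tag{16}$$
Define $\tilde\gamma_0=1$ and $\tilde\gamma_k=\xi_k\tilde\gamma_{k-1}+\theta_k(\gamma_k-\gamma_{k-1})$. Then
$$\tilde\gamma_k-1=\xi_k(\tilde\gamma_{k-1}-1)+\big[\xi_k-1+\theta_k(\gamma_k-\gamma_{k-1})\big].$$
The bracket vanishes at pumping indices and has absolute value at most $4N^{-2}$ at plain ones. Hence
$$|\tilde\gamma_k-1|\le4/N\qquad(k\le N). \tag{17}$$

**Inner products in the second stage.** We prescribe the products $Y_{kj}=y_k^\top v_j$, $G_{kj}=g_k^\top v_j$ and $H_{kj}=h_k^\top v_j$ before defining the vectors. For $1\le k,j\le N+2$, set
$$Y_{kj}=\begin{cases}c_kQ^{j-k},&j\equiv k\pmod J,\\ p_kQ^{j-k-1},&j\equiv k+1\pmod J,\\0,&\text{otherwise}.\end{cases}$$
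All entries are nonnegative, $Y_{kk}=c_k$ and $Y_{k,k+1}=p_k$. By (11), $Y_{kj}\le N^{-4}$ for $j<k$. For $0\le k\le N+2$, determine $G_{kj}$ and $H_{kj}$ from
$$\begin{aligned}G_{kj}&=G_{k-1,j}+Y_{kj},&\qquad G_{jj}&=-P_j/(8\beta_j),\\ H_{kj}&=\xi_kH_{k-1,j}+\theta_kY_{kj},&H_{j-1,j}&=0.\end{aligned} \tag{18}$$
From (14) we get
$$\beta_kH_{kk}=P_k,\qquad H_{k,k+1}=0,\qquad H_{k-1,k+1}=-\xi_kP_{k-1}\le-\tfrac34P_k. \tag{19}$$

For $j\le k\le N$, we have $\beta_j\sum_{i=j+1}^kY_{ij}\le N^{-2}\le P_j/32$ and $\xi_{j+1}\cdots\xi_k\le\sqrt{P_k/P_j}$. Running (18) forward gives
$$-\tfrac18P_j\le\beta_jG_{kj}\le-\tfrac3{32}P_j,\qquad0\le\beta_jH_{kj}\le\sqrt{P_jP_k}+\tfrac1{32}P_j\qquad(j\le k\le N). \tag{20}$$
Running it backward gives
$$G_{kj}\le-c_j\quad(j>k),\qquad H_{kj}\le-\tfrac34P_{j-1}\quad(j\ge k+2). \tag{21}$$

**Vectors in the second stage.** Let $t_j=-G_{0j}\ge c_j$ and $\nu_j=-H_{0j}\ge0$, so that $\nu_1=0$. Write $[j]=4+(j\bmod J)\in\{4,\dots,\ell\}$. For $1\le j\le N+2$, define
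$$v_j=-\nu_je_0+t_je_1+(1+\nu_j)(e_2+\dots+e_{m+1})+T\big(t_je_2+\nu_je_3+Q^je_{[j]}\big). \tag{22}$$
Set $x_j=x_{j-1}+v_j$ and $z_j=x_j+\beta_jv_j$. Solving (18) gives
$$t_j=\frac{P_j}{8\beta_j}+\sum_{i\le j}Y_{ij},\qquad\nu_j=\sum_{i<j}\frac{\theta_iY_{ij}}{\Xi_i}.$$
Both are $O(N^4Q^j)$ by (15). Therefore, with an absolute implied constant,
$$\|v_j\|=O(N^{10}Q^j). \tag{23}$$

For $2\le i\le\ell$, let $u_i=(e_i-e_{m+1})/T$. Then $u_2^\top v_j=t_j$ and $(e_0+u_3)^\top v_j=0$. Also $u_{[i]}^\top v_j$ equals $Q^j$ if $i\equiv j\pmod J$, and zero otherwise. For $1\le k\le N$, define
$$g_k=\gamma_k(e_0+u_3)-u_2+\sum_{i=1}^k\big(c_iQ^{-i}u_{[i]}+p_iQ^{-i-1}u_{[i+1]}\big),$$
$$y_k=g_k-g_{k-1},\qquad h_k=\xi_kh_{k-1}+\theta_ky_k.$$
The last recursion starts from the auxiliary vector
$$h_0=e_0+b,\qquad b=\frac1M\sum_{j=\ell+1}^m\chi_j(e_j-e_{j+1}),$$
which is not prescribed as a gradient anywhere.

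We have $g_0=-e_1+\frac12(e_{\ell+1}-e_{m+1})$, and coordinates $\ell+1,\dots,m+1$ of each $v_j$ are equal. Hence $g_0^\top v_j=-t_j$ and $h_0^\top v_j=-\nu_j$. It follows that
$$g_k^\top v_j=G_{kj},\qquad h_k^\top v_j=H_{kj}\qquad(0\le k\le N,\ 1\le j\le N+2).$$

For $1\le k\le N$, the definition gives $\|g_k-\gamma_ke_0\|\le\sqrt2(5+2N^3)/T\le3N^{-3}$. Since index $1$ is plain, the recursion for $h_k$ yields
$$\|h_k-\tilde\gamma_ke_0-\Xi_kb\|\le\theta_1\|g_0\|+6N^{-3}\sum_{i\le k}\theta_i\le4N^{-2}.$$
Moreover, $\|b\|^2\le4q/M^2\le2P_0$ and $|b^\top\bar v_j|=|\chi_j|/M\le1/17$. Combining these estimates with (15)–(17), we see that, for large $N$, each $d\in\{g_k,h_k\}$ with $1\le k\le N$ satisfies
$$\|d-e_0\|\le6\sqrt{P_k},\qquad d^\top e_0\ge\tfrac34,\qquad|d^\top\bar v_j|\le\tfrac18\quad(1\le j\le m). \tag{24}$$
By (24) and the first-stage formulas, every prescribed gradient has norm in $(\frac12,7]$.

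**The BFGS recursion.** We now check that these vectors obey the algorithm.

**Lemma 1.** *At $\tau=0$, continue (2) from $\bar B_m$ with the pairs $(v_k,y_k)$, obtaining $B_1,\dots,B_N$. All denominators in these updates are positive, and*
$$\bar h_m=-\bar B_m(v_1-\bar v_m),\qquad h_k=-B_ks_k,\qquad s_k^\top B_ks_k=P_k,$$
*where $s_k=v_{k+1}-\beta_kv_k$ and $1\le k\le N$.*

*Proof.* Let $V=\operatorname{span}\{v_1,\dots,v_{N+2}\}$. By (12),
$$\bar B_m=W+e_{m+1}e_{m+1}^\top,\qquad W=e_0e_0^\top+2\sum_{j>\ell}\bar y_j\bar y_j^\top.$$
For $v\in V$, we have $\bar y_j^\top v=\chi_je_0^\top v$ and $h_0^\top v=e_0^\top v$. Hence $Wv=Mh_0h_0^\top v$, so the symmetric matrix $Z=W-h_0h_0^\top/P_0$ vanishes on $V$.

Since $\nu_1=0$, we have $\bar B_mv_1=e_{m+1}$ and $v_1^\top\bar B_mv_1=1$. This proves the first identity and the case $k=1$ of
$$B_k=Z+E_k,\qquad E_k=\frac{h_{k-1}h_{k-1}^\top}{P_{k-1}}+\frac{y_ky_k^\top}{c_k}. \tag{25}$$

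Assume (25) for some $k$. By (19) and (14), $h_{k-1}^\top s_k=-\xi_kP_{k-1}$ and $y_k^\top s_k=-\theta_kc_k$. Therefore
$$B_ks_k=E_ks_k=-\xi_kh_{k-1}-\theta_ky_k=-h_k.$$
Using (19) again, and $y_k^\top v_{k+1}=p_k$, we obtain
$$s_k^\top E_ks_k=P_k,\qquad v_{k+1}^\top E_ks_k=0,\qquad v_{k+1}^\top E_kv_{k+1}\ge p_k^2/c_k>0.$$
The matrix $E_k$ is positive semidefinite of rank at most two. These three relations thus imply
$$E_k=\frac{h_kh_k^\top}{P_k}+\frac{E_kv_{k+1}v_{k+1}^\top E_k}{v_{k+1}^\top E_kv_{k+1}}.$$
The update (2) removes exactly the last term, which proves (25) for $k+1$. □

**Function values.** Prescribe $f(\bar x_0)=0$. Write $A_j=f(x_{j-1})-f(x_j)$ and $a_j=f(x_j)-f(z_j)$, with bars in the first stage, and set
$$\bar A_j=1-\tfrac14\bar c_j,\qquad\bar a_j=w(1-\bar c_j),$$
$$A_1=1,\qquad A_j=\tfrac34P_{j-1}\quad(j\ge2),\qquad a_j=\tfrac18wP_j.$$
By (13) and (18), each momentum direction is a strict descent direction, and (1) holds with equality.

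Every ratio $\rho$ is at least one. For the step from $\bar x_0$, the model decrease is $\frac12$ and the actual decrease is one. For a step from $\bar z_k$, the model decrease is $\frac12(1+\bar c_k)$. The actual decrease is at least $\frac78-\frac14(1-\bar c_k)$, which suffices because $\bar c_k\le\frac12$. For a step from $z_k$, the two decreases are $\frac12P_k$ and $\frac34P_k-a_k$.

Our *data points* are $\bar x_0,\dots,\bar x_m$ and $\bar z_1,\dots,\bar z_m$ in the first stage, and $x_1,\dots,x_N$ and $z_1,\dots,z_N$ in the second. For a data point $o$ with prescribed gradient $d$, and another data point $x$, define
$$D(x;o)=f(x)-f(o)-d^\top(x-o).$$

**Lemma 2.** *At $\tau=0$, two different second-stage points with indices $j,k$ satisfy $D\ge P_{\min\{j,k\}}/16$ in either order. Every other ordered pair of different data points satisfies $D\ge w/2$, unless both belong to $\{\bar x_0,\dots,\bar x_\ell\}$.*

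*Proof.* Fix $o$ and omit it from the notation. We use $D(o)=0$ and the following identities, valid in both stages:
$$D(x_j)=D(x_{j-1})-A_j-d^\top v_j,\qquad D(z_j)=D(x_j)-a_j-\beta_jd^\top v_j.$$

*Case 1: both points are in the second stage, and $o=x_k$.* By (20), $D(x_j)\ge\frac58P_j$ for $1\le j<k$, and also $D(x_0)\ge\frac78$. By (21) and $c_j\ge3P_{j-1}$, we have $D(x_j)\ge2P_k$ for $j>k$. For every $j\ge1$,
$$D(z_j)-D(x_j)\ge\tfrac3{32}P_j-a_j\ge\tfrac1{16}P_j.$$

*Case 2: both points are in the second stage, and $o=z_k$.* By (19), $D(x_k)=a_k+P_k$. For $0\le j<k$, (20) gives $D(x_j)\ge P_k+A_{j+1}$. In particular, $D(x_0)\ge1$. For $1\le j<k$,
$$D(z_j)\ge P_k+\tfrac34P_j-\tfrac1{32}P_j-\sqrt{P_jP_k}-\tfrac1{32}P_j\ge\tfrac3{16}P_j.$$
Next, $H_{k,k+1}=0$ gives $D(x_{k+1})\ge\frac14P_k$. By (21), $D(x_j)$ is nondecreasing from there on. Thus, for $j>k$,
$$D(x_j)\ge\tfrac14P_k,\qquad D(z_j)\ge D(x_j)-a_j\ge\tfrac3{16}P_k.$$

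*Case 3: $o$ is in the second stage and the other point is in the first.* Cases 1 and 2 give $D(\bar x_m)\ge\frac78$. Since $\bar A_j\ge\frac78$, (24) yields $D(\bar x_j)\ge\frac78$ for all $j$. Then $D(\bar z_j)\ge\frac78-\frac14-\frac18=\frac12$.

*Case 4: both points are in the first stage.* If $o=\bar x_k$, then (13) gives
$$D(\bar x_j)=\tfrac34\sum_{j<i\le k}\bar c_i\quad(j\le k),\qquad D(\bar x_j)=\tfrac14\sum_{k<i\le j}\bar c_i\quad(j>k). \tag{26}$$
For $j\ne k$, this is at least $\frac18$ unless $j,k\le\ell$. Also $D(\bar z_j)\ge(1-w)(1-\bar c_j)\ge\frac38$.

If $o=\bar z_k$, then $D(\bar x_k)=\bar a_k+\bar c_k\ge w$. For $j>k$, (13) gives $D(\bar z_j)\ge D(\bar x_j)\ge w$. For $j<k$, it gives $D(\bar x_j)\ge w+\frac78$ and $D(\bar z_j)\ge D(\bar x_j)-\frac14$.

*Case 5: $o$ is in the first stage and the other point is in the second.* The $e_0$-component of $\bar g_k$ is zero or one. Thus (22) gives
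$$\bar g_k^\top v_j\le-t_j\le-c_j,\qquad\bar h_k^\top v_j\le\nu_j-(1+\nu_j)=-1. \tag{27}$$
Both $A_j$ and $a_j$ are at most $\min\{1,c_j\}$. Hence $D(z_j)\ge D(x_j)\ge D(x_1)$ for $j\ge1$. By Case 4, $D(x_1)\ge c_1-1\ge1$ if $o=\bar x_k$, and $D(x_1)\ge D(\bar x_m)\ge w$ if $o=\bar z_k$. □

**Interpolation.** We use Theorem 4 of Taylor, Hendrickx and Glineur [14]. Let $0\le\mu<L$. Finitely many triples $(x^i,d^i,f^i)$ are the points, gradients and values of a $\mu$-strongly convex function with $L$-Lipschitz gradient if and only if, for all $i,j$,
$$f^i-f^j-(d^j)^\top(x^i-x^j)\ge\frac{\frac1L\|d^i-d^j\|^2+\mu\|x^i-x^j\|^2-\frac{2\mu}L(d^i-d^j)^\top(x^i-x^j)}{2(1-\mu/L)}.$$
By continuity in $\mu$, a strongly convex interpolant exists whenever
$$D(x^i;x^j)>\frac{\|d^i-d^j\|^2}{2L}\qquad\text{for all }i\ne j. \tag{28}$$

**Lemma 3.** *For either schedule, there is a strongly convex $f$ on $\mathbb R^{m+2}$ with $L$-Lipschitz gradient and*
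$$f(0)-f^*\le\Gamma:=m+2+\sum_{k=1}^NP_k$$
*with the following properties. Full steps from the origin, with initial matrix $I$ and the prescribed momentum parameters, generate the $m+N$ prescribed iterates. All ratios exceed $r_2$, and the gradients at the iterates and shifted points have norm greater than $\frac12$. Each momentum direction is a strict descent direction, and its prescribed parameter is the largest one satisfying (1).*

*Proof.* First keep $\tau=0$. For two second-stage points, (24) bounds the right side of (28) by
$$72P_{\min\{j,k\}}/L<P_{\min\{j,k\}}/16.$$
For any other pair, it is at most $98/L<w/2$. Lemma 2 therefore gives (28) for all pairs except those within $\{\bar x_0,\dots,\bar x_\ell\}$.

Add the point $x^*=x_N+tv_{N+2}$, with zero gradient and value $f^*=f(z_N)-1$. Since $f(z_N)$ is the smallest value prescribed so far, $D(o;x^*)\ge1$ for every data point $o$. By (21) and (27), every other prescribed gradient has a strictly negative product with $v_{N+2}$. Hence $D(x^*;o)\ge1$ for all $o$ when $t$ is large. Fix such a $t$. The new pairs then satisfy (28).

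Now let $\tau>0$. Keep all points and the second-stage gradients $g_1,\dots,g_N$ fixed. Use the formulas above, with this $\tau$, for the first-stage gradients and for all values. Generate the matrices by (2), and redefine
$$\bar h_m=-\bar B_m(v_1-\bar v_m),\qquad h_k=-B_ks_k\quad(1\le k\le N).$$

For small $\tau$, all secant products are positive, so all matrices are positive definite. By (12) and the positive denominators in Lemma 1, the matrices and gradients converge to their former values as $\tau\to0$. Thus the strict inequalities (28) already proved persist, as do $\rho>r_2$ and the lower bounds on the gradient norms. Equality in (1) still holds by definition.

For the remaining pairs $\bar x_j,\bar x_k$, with $j\ne k$ and $j,k\le\ell$, formula (26) is still valid and gives $D\ge\tau/4$. Meanwhile $\|\bar g_j-\bar g_k\|^2=2\tau^2$. So these pairs also satisfy (28) for small $\tau$.

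Let $f$ be a strongly convex interpolant. Its minimizer is $x^*$, and summing the prescribed decreases gives the bound $\Gamma$. The full-step equations hold exactly, so induction produces the prescribed iterates. Finally, in either stage, the function
$$\beta\mapsto f(x_k+\beta v_k)-f(x_k)-w\beta g_k^\top v_k$$
is strictly convex and vanishes at $0$ and $\beta_k$. The solution set of (1) is therefore $[0,\beta_k]$. □

**Proof of Theorem 2.** Take $Q=\eta$ and $J=\lceil6\log_\eta N\rceil$. For (a), use schedule A with $q=2\lceil\sqrt N\rceil$. For (b), use schedule B with $q=2J$. For large $N$, both choices satisfy the parameter requirements, including (11), and give $\eta^m\ge N^{12}$.

In schedule A, $P_k=1/M$. In schedule B, $P_k=1/(M+\lfloor k/2\rfloor)$. Thus, for a constant $C$ depending only on $\eta$,
$$\Gamma\le C\sqrt N\quad\text{in (a)},\qquad\Gamma\le C\ln N\quad\text{in (b)}. \tag{29}$$
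Choose $N=\lfloor(4C\epsilon^2)^{-2}\rfloor$ in (a) and $N=\lfloor\exp(1/(4C\epsilon^2))\rfloor$ in (b). Replace the function of Lemma 3 by
$$f_\epsilon(x)=4\epsilon^2f\big(x/(2\epsilon)\big). \tag{30}$$
This multiplies steps and gradients by $2\epsilon$. It leaves $L$, the matrices, the ratios and the momentum parameters unchanged. The gradient norms now exceed $\epsilon$, the initial gap is at most $4\epsilon^2\Gamma\le1$, and the dimension is $m+2\le\Gamma\le\epsilon^{-2}$.

It remains to check that the radius permits the steps. Number them consecutively across both stages. Before scaling, $\|v_i\|=\sqrt i$ for $i\le m$, and $\beta_i=1$ for $1\le i\le m+1$. For $i>m$, (23) and $\eta^m\ge N^{12}$ give $\|v_i\|=O(N^{-2}\eta^i)$, while $\beta_i\le N$. Since $s_i=v_{i+1}-\beta_iv_i$, we obtain
$$\max\big\{\|s_i\|,\ \beta_{i+1}\|v_i\|,\ \beta_{i+1}\|v_{i+1}\|\big\}\le C'\eta^i,$$
with $C'$ depending only on $\eta$.

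Suppose $2\epsilon C'<\Delta_0$. By induction, $\Delta_i=\Delta_0\eta^i$, each full step lies inside the trust region, and the bound on the momentum parameter holds. Both subproblem solvers then return the full step. In schedule A, every momentum direction points downhill and the value one satisfies (1), so the implemented rule selects it. In schedule B, the prescribed parameter is the largest one by Lemma 3. Each run therefore lasts at least $N$ steps. □

**Proof of Theorem 3.** Take $J=2$ and $Q=N^3$. Use schedule A with $q=2\lceil\sqrt N\rceil$, or schedule B with $q=0$. In the latter case $m=5$, so the dimension is seven.

The estimates (29) still hold, with an absolute constant. After the scaling (30), we have $K\le4L\Gamma$. We may therefore choose $N\ge c_*K_0^2$ or $N\ge\exp(c_*K_0)$, respectively, while keeping $K\le K_0$. For this fixed $N$ and sufficiently small $\epsilon$, the three lengths bounded in the preceding proof are all smaller than $\Delta_-$. The prescribed steps are then a run of the algorithm. □

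**Discussion.** The slowdown cannot be seen with full steps on a quadratic. There $h_k=g_k+\beta_ky_k$, and the secant equation gives
$$x_{k+1}=x_k+\beta_kv_k-B_k^{-1}h_k=x_k-B_k^{-1}g_k.$$
The momentum cancels, and the iterates are those of the classical method.

In our examples, (25) shows what happens instead. The large term $h_kh_k^\top/P_k$, which an update along $s_k$ would remove, is exactly the term that survives. Schedule A preserves it, and schedule B enlarges it at every second step.

**Limitations.** The examples do not contradict the convergence theorem of [13], whose bounds on the matrices and on the momentum angle may depend on the run. Their strong convexity moduli are not bounded away from zero as $N$ grows, and we assume exact arithmetic. The exponential example uses momentum parameters larger than one. Algorithm 1 of [13] admits these, but its implementation does not, and Theorem 1(b) shows that unbounded parameters are necessary. We make no claim about the damped BFGS or exact-Hessian variants.

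## 5 Conclusion

On smooth strictly convex functions, and under the assumptions above, momentum makes the worst case of the BFGS trust-region method strictly worse. The bound $O(\epsilon^{-2})$ becomes $\Theta(\epsilon^{-4})$ for the implemented rule and $\exp(\Theta(\epsilon^{-2}))$ for the algorithm as stated. The safeguards do not detect the loss, since every step of the examples passes the Armijo test and is very successful.

**Future work.** It remains open (i) whether the order $\epsilon^{-4}$ can occur in a fixed dimension, (ii) whether damping prevents the exponential behavior, and (iii) what the sharp bounds are in terms of the condition number.
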